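# Ranking Many New Ads in an Auction Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated auctions in which several ads of uncertain value compete with one another and with a random outside bid, and we ask how much of the Gittins index theorem survives. We show that the ads can be ranked optimally by individual scores if and only if the distribution function of the outside bid takes at most one nonzero value over the range of the ads' values. Computing the optimal bid is #P-hard even when the outside bid is a fair coin flip. Nonetheless, a strategy that only solves single-ad problems always obtains at least a fraction $\kappa\approx0.8532$ of optimal efficiency, and this is its exact worst-case ratio. When every ad has received $k$ impressions and the outside bid has a bounded density, this strategy loses $O(1/k^2)$, while greedy ranking can lose an amount of order $1/k$.

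**Keywords:** Auctions, Bandit superprocesses, Explore/exploit, Gittins index, Online advertising

## 1. Introduction

An advertising platform seldom has just one new ad to learn about. Several ads whose expected values per impression (eCPMs) are uncertain may be eligible for the same slot, and they face established advertisers whose bids change from one auction to the next. The platform must then decide which new ad to put forward and how much to bid for it.

Each decision is well understood in isolation. If the competition never changes, the platform faces a discounted multi-armed bandit and should show the ad with the highest Gittins (1979) index. If the competition is random but only one ad is uncertain, Hummel and McAfee (2016) show that the platform should bid the ad's expected eCPM plus a value of learning. They also prove, in their Theorem 16, that several uncertain ads should be ranked by their optimal bids. But those bids are defined through the value function of the joint problem, whose state space is exponential in the number of ads. This leaves open whether the ads can be evaluated one at a time, as in an ordinary bandit, and what it costs to do so.

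This paper answers both questions. Random competition turns the bid into a choice of how quickly to learn, since a higher bid wins more often. The right speed depends on the prospects of all the ads, and the right order of the ads depends on the speed. We show that this interaction rules out an optimal ranking by individual scores for every discount factor and every distribution of competing bids, except those that leave no choice of speed. It also makes the optimal bid #P-hard to compute.

Our main result is that little efficiency is lost by evaluating the ads separately anyway. Give each ad an index, equal to the eCPM of a known ad that would just displace it. Put forward the ad with the highest index, and bid as though its only alternative were a known ad worth the second-highest index. We derive an exact formula for the payoff from this strategy. We then prove that it obtains at least 85.3% of optimal efficiency for any number of independent ads, any priors, any discount factor, and any distribution of competing bids. No larger constant holds for this strategy. By contrast, neither greedy ranking nor ranking by the optimal single-ad bids guarantees any positive fraction.

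The work closest to ours is that of Hummel and McAfee (2016), which builds on Li et al. (2010). Their single-ad model is a one-armed bandit with a covariate, a problem studied by Woodroofe (1979), Sarkar (1991), and Goldenshluger and Zeevi (2009). Weed et al. (2016) and Achddou et al. (2021) give regret bounds for one bidder who learns her value in repeated auctions. None of these papers provides an index theorem or an approximation guarantee for several uncertain ads.

Our model is also a bandit superprocess, that is, a bandit in which each arm has a control of its own. We take two tools from this literature: the definition of an index through a retirement option (Whittle, 1980), and the fact that Whittle's integral bounds the optimal value from above (Brown and Smith, 2013). Scully and Terenin (2025) survey these ideas. For general undiscounted selection problems with controlled arms, Bowers et al. (2025) obtain a guarantee of $1/2-\epsilon$ and Chawla et al. (2025) obtain $1-1/e$. These results rest on prophet inequalities, whose constants cannot exceed about $0.745$ (Hill and Kertz, 1982). We obtain a larger and exact constant by using a feature special to auctions: the bid affects when information arrives, but not what the information is.

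Finally, index theorems are known to fail with switching costs (Banks and Sundaram, 1994), with intermittently available arms (Dayanik et al., 2008), and in the selection of computations (Hay et al., 2012). Like Hay et al., we refute an index by changing a known third option. In our setting, however, the uncertain arms are ordinary bandit arms that are always available.

## 2. The Model

There are $n$ ads. What the auctioneer knows about ad $i$ is summarized by a state $s_i$ in a countable set, and the ad's expected eCPM in this state is $\bar x_i(s_i)\in[0,h]$ for some finite $h$. When ad $i$ is shown, its state moves according to a Markov kernel $P_i$, independently of everything else. Otherwise its state is unchanged. We write $s=(s_1,\dots,s_n)$.

In the leading example, $s_i$ records impressions and clicks, and $\bar x_i$ is the cost-per-click bid times the posterior mean of the click-through rate. Our guarantees do not need $\bar x_i$ to be a posterior mean, but it is one in all our counterexamples. We call an ad *known* if its state never changes.

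In each period the highest outside bid $y$ is drawn independently from a distribution $F$ on $[0,\infty)$ with finite mean. We do not assume that $F$ has a density unless we say so. The auctioneer enters one of the $n$ ads with a bid $z$. This ad is shown if $y\le z$, and otherwise the outside ad, worth $y$, is shown. If $v_t$ is the value of the ad shown in period $t$, the auctioneer's payoff is the normalized total efficiency
$$(1-\delta)\,E\sum_{t\ge0}\delta^tv_t,$$
where $\delta\in(0,1)$. We let $V(s)$ denote the optimal payoff.

We use the notation
$$\rho=\frac{1-\delta}{\delta},\qquad G(z)=E\max\{z,y\},\qquad H(z)=\rho z+G(z),\qquad \beta(z)=\frac{F(z)}{F(z)+\rho}.$$
The function $G$ is convex with right derivative $F$. The quantity $\beta(z)\le\delta$ is the expected discount factor from bidding $z$ repeatedly until one impression has been won.

## 3. Dynamic Programming Problem

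For a bounded function $u$ of the state, let $P_iu$ be its expectation after ad $i$ receives an impression, and let
$$D_iu=\bar x_i+\frac{P_iu-u}{\rho}.$$
Thus $D_iV$ is ad $i$'s expected eCPM plus its value of learning. The following lemma restates Theorems 3 and 16 of Hummel and McAfee (2016) in this notation, together with two standard facts. Proofs of all numbered results are collected in the appendix.

**Lemma 1** *The optimal payoff is the unique bounded solution of $V=G(\max_iD_iV)$, and it is optimal to enter an ad attaining the maximum with the bid $z^*=\max_iD_iV$. Any bounded $u$ with $u\ge G(\max_iD_iu)$ satisfies $u\ge V$. The payoff from a stationary strategy that enters ad $i=i(s)$ with bid $z=z(s)$ is the unique bounded solution of*
$$u=E[y;\,y>z]+F(z)D_iu.\tag{1}$$

The maximizing ad does not depend on $y$, so the auctioneer would gain nothing by seeing the outside bid before choosing an ad.

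## 4. An Index for a Single Ad

Suppose for now that the auctioneer has one uncertain ad, in state $s$, and one known ad with eCPM $\lambda\ge0$. Let $\varphi(s,\lambda)$ be the optimal payoff, and let $z(s,\lambda)=D\varphi(\cdot,\lambda)(s)$ be the uncertain ad's expected eCPM plus its value of learning. By Lemma 1,
$$\varphi(s,\lambda)=G(\max\{\lambda,z(s,\lambda)\}).\tag{2}$$

**Lemma 2** *There is a unique $\nu(s)\ge0$ with $z(s,\nu(s))=\nu(s)$. It lies in $[\bar x(s),h]$ and is the unique root of $H(\lambda)=\rho\bar x(s)+P\varphi(s,\lambda)$. If $\lambda>\nu(s)$, then $z(s,\lambda)<\lambda$. If $\lambda<\nu(s)$, then $\lambda<z(s,\lambda)\le\nu(s)$. Moreover, $z(s,\cdot)$ is nondecreasing on $[0,\nu(s)]$.*

We call $\nu(s)$ the *index* of the ad. The index of a known ad is its eCPM, and when the outside bid is always zero, $\nu$ is the Gittins index.

One example will recur. An *all-or-nothing ad* bids $b$ per click and has a click-through rate of one with probability $\pi$ and zero otherwise, so one impression reveals its eCPM. Before it has been tested, its index and its bids for $\lambda\le\nu$ satisfy
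$$\rho\nu+\pi G(\nu)=\pi H(b),\qquad H(z(s,\lambda))=H(\nu)-(1-\pi)\big(G(\nu)-G(\lambda)\big).\tag{3}$$
For any $\nu>0$ and $\pi\in(0,1)$, exactly one $b$ gives the index $\nu$, and it lies in $(\nu,\nu/\pi]$.

We now return to $n$ ads and attach subscripts to $\varphi$, $z$, and $\nu$. The *leader* is the ad with the highest index, with ties going to the lowest-numbered ad. Let $r(s)$ be the highest index among the other ads, with $r(s)=0$ if $n=1$.

> The **index strategy** enters the leader $i$ with the bid $z_i(s_i,r(s))$.

By Lemmas 1 and 2, this strategy is optimal when at most one ad is uncertain. It runs in polynomial time when the ads have finitely many states and $F$ has finite support. Indeed, $\varphi(\cdot,\lambda)$ is then the solution of a linear program. The index $\nu(s)$ is the least $\lambda$ for which some $u$ satisfies $u\ge G(\lambda)$, $u\ge G(Du)$, and $\rho\bar x(s)+Pu(s)\le H(\lambda)$, which requires one linear program for each linear piece of $G$.

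## 5. Value of the Index Strategy

Under the index strategy, the outside bids affect the timing of the impressions but not their order. We can therefore describe the order first. Let $s^0=s$, and obtain $s^{j+1}$ by giving the leader in $s^j$ one impression. In state $s^j$, write $\nu_j$ for the leader's index, $z_j(\lambda)$ for the leader's bid function, and $r_j=r(s^j)$. Let
$$N(\lambda)=\inf\{j\ge0:\nu_j\le\lambda\}$$
be the number of impressions needed to bring every index down to $\lambda$ or below. In what follows, empty products equal one and infinite products equal zero.

**Theorem 3** *The payoff from the index strategy is*
$$W(s)=\int_0^\infty\Big(1-F(\lambda)\,E\prod_{j<N(\lambda)}\beta\big(z_j(\max\{\lambda,r_j\})\big)\Big)\,d\lambda,\tag{4}$$
*and the optimal payoff satisfies*
$$V(s)\le\int_0^\infty\Big(1-F(\lambda)\,E\prod_{j<N(\lambda)}\beta\big(z_j(\lambda)\big)\Big)\,d\lambda.\tag{5}$$
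*In both products, the bid in the $j$th factor lies in $[\lambda,\nu_j]$.*

The bound (5) is Whittle's integral for this problem. The point of the theorem is that the payoff from the index strategy has the same form, with the same random number of factors. The two expressions differ only in how quickly the impressions arrive. We can thus compare them separately for each $\lambda$ and each realization of the clicks.

## 6. When an Optimal Ranking Exists

A *ranking rule* assigns a real score to every ad in every state. The score may depend on the ad's full description, on $F$, and on $\delta$, but not on the other ads. Given $\bar h\in(0,\infty]$, we call a rule *optimal below $\bar h$* if, for every collection of ads with $h<\bar h$ and every state, each ad with the highest score is optimal to enter with some bid. This bid may depend on all the ads.

**Theorem 4** *Fix any $\delta$, $F$, and $\bar h$. A ranking rule that is optimal below $\bar h$ exists if and only if $F$ takes at most one nonzero value on $[0,\bar h)$. In that case the index strategy is optimal. Otherwise, every ranking rule fails on some collection consisting of two all-or-nothing ads and one known ad.*

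In particular, if there is no cap on eCPMs, an optimal ranking exists only when the outside bid is a constant.

To see what goes wrong, take two all-or-nothing ads with the same index. In an ordinary bandit, their order would not matter. Here, if the first ad fails, the auctioneer's prospects worsen, so the second ad receives a lower bid and is tested more slowly. This slowdown affects the two orders differently, and it can make it strictly better to start with the ad that is more likely to succeed. That preference survives a small increase in the other ad's index. But it is reversed if we introduce a known ad whose eCPM lies between the two indices.

## 7. Computing the Optimal Bid

Theorem 4 leaves open the possibility of solving the joint problem efficiently by other means. In an ordinary bandit, Whittle's integral gives the optimal payoff in polynomial time. A single coin flip in the outside bid changes this.

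**Theorem 5** *Given $\delta$ and finite-state ads with rational data, computing the optimal payoff $V$, or the optimal bid $z^*$, is #P-hard. This holds even if the outside bid is $0$ or $1$ with equal probability and every ad's eCPM is revealed within two impressions.*

The proof uses a discount factor very close to one and concerns exact computation, so it leaves room for good approximations. We turn to these next.

## 8. Performance Guarantees

The simplest strategies have no guarantee. Suppose the outside bid is always zero, one known ad is worth $1$, and there are $m$ all-or-nothing ads with $\pi b=1/2$. The optimal bid for any of these ads on its own is its expected eCPM. Ranking by single-ad bids therefore coincides with greedy ranking and earns $1$. Testing all $m$ ads earns at least $\delta^m(1-(1-\pi)^m)/(2\pi)$, which approaches $m/2$ as $\delta\to1$ and $\pi\to0$.

The index strategy does much better. Let $q^*\approx0.4710$ be a root in $(0.47,0.48)$ of
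$$q\,e^{(1-q)^2/q}+q(1-q)\,e^{q-1}=1,$$
and define
$$\kappa=q^*e^{(1-q^*)^2/q^*}\approx0.8532.$$

**Theorem 6** *For any number of ads, any $\delta$, any $F$, and any state,*
$$W(s)\ge\kappa\,V(s).$$
*The constant $\kappa$ cannot be replaced by a larger one, even for identical all-or-nothing ads and distributions $F$ with a smooth density.*

The constant arises as follows. At a level $\lambda$ with $F(\lambda)=q$, impressions arrive at a rate of at most one per period in (4), and at a rate of at least $q$ in (5). If $q$ is close to one, these rates are similar. If $q$ is close to zero, the outside bid nearly always exceeds $\lambda$ and the rates hardly matter. The worst case lies in between, and $\kappa$ is the minimum of $(1-q\tau)/(1-q\tau^{1/q})$ over $q,\tau\in(0,1)$.

In the examples that approach this ratio, the ranking is harmless and the loss comes from the bids. The index strategy treats the runner-up as though its value would last forever. It therefore uses up a limited stock of untested ads too quickly, displacing good outside ads when it could have waited for weak ones.

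## 9. Ads with Large Numbers of Impressions

Theorem 6 allows arbitrary uncertainty. When each impression changes the estimates only slightly, a much sharper comparison is possible.

**Theorem 7** *Suppose $F$ has a density bounded by $\bar f$, and one impression changes an ad's expected eCPM by at most $\Delta$. Then, for any number of ads,*
$$V(s)-W(s)\le\frac{\bar f\,\Delta^2}{(1-\delta)^4}.$$

If the ads have beta priors, cost-per-click bids of at most one, and at least $k$ impressions each, we may take $\Delta=1/k$. For fixed $\delta$, the loss is then $O(1/k^2)$, uniformly over the ads' estimates and regardless of any known ads that are also present. Adding a small bonus to each estimate does not achieve this.

**Observation 8** *Fix $\delta$ and $F$ with $F(1/2)>0$. Consider an ad with a cost-per-click bid of one and a $\mathrm{Beta}(k/2,k/2)$ posterior. There is a known ad, depending on $k$, such that ranking the two ads by their expected eCPMs plus nonnegative bonuses of size $o(1/k)$ loses at least $\delta F(1/2)^2/(8(k+1))$ for all large $k$.*

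This covers both greedy ranking and the bonus of order $1/k^2$ that Hummel and McAfee (2016) derive for a single ad. Their finding that exploration is worth only order $1/k^4$ concerns an ad whose competition is smoothly distributed. When an ad is nearly tied with a rival that is present in every auction, it receives no free exploration, and active exploration can be worth order $1/k$.

## 10. Conclusion

Random competition invalidates the Gittins index theorem whenever it gives the auctioneer a choice of how quickly to learn, and it makes the exact optimum hard to compute. An approximate index theorem nevertheless holds in full generality. Ranking ads by their indices and bidding against the runner-up secures a fraction $\kappa$ of optimal efficiency, and its loss is of second order once the ads have been shown many times.

Our guarantee has two limitations. First, it concerns total efficiency. The examples used for Theorem 6, with $q$ small and $\tau=e^{-\sqrt q}$, show that the strategy need not obtain a constant fraction of the gain over always showing the outside ad. Second, $\kappa$ is exact for this strategy, but we have not shown that it is the best constant attainable in polynomial time. Since the worst cases come from overbidding, the same ranking may do better with bids that take account of more than the runner-up.

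## Appendix A. Proofs of Theorems

**Proof of Lemma 1:** Entering ad $i$ with bid $z$ and then receiving the continuation payoff $u$ gives
$$\delta u+(1-\delta)\big(E[y;\,y>z]+F(z)D_iu\big).$$
The last expression in parentheses is the expectation of a variable that equals either $y$ or $D_iu$. It is therefore at most $G(D_iu)$, with equality at $z=D_iu$. Hence the Bellman operator is $u\mapsto\delta u+(1-\delta)G(\max_iD_iu)$. This operator and the operator of any stationary strategy are monotone contractions in the supremum norm, and all the claims follow from standard discounted dynamic programming (Blackwell, 1965). ■

**Proof of Lemma 2:** For $\lambda'>\lambda$, the function $u=\varphi(\cdot,\lambda)+G(\lambda')-G(\lambda)$ satisfies $u\ge G(\lambda')$ and $u\ge G(Du)$, because $Du$ is unchanged by adding a constant to $u$. By Lemma 1, and because a better known ad cannot hurt,
$$0\le\varphi(s,\lambda')-\varphi(s,\lambda)\le G(\lambda')-G(\lambda).$$
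Let $Q(\lambda)=\rho\bar x(s)+P\varphi(s,\lambda)$. Then $Q$ is nondecreasing, and
$$Q(\lambda)-H(\lambda)=\rho(\bar x(s)-\lambda)+P\big(\varphi(\cdot,\lambda)-G(\lambda)\big)(s)\tag{6}$$
is continuous and strictly decreasing. It is nonnegative at $\lambda=\bar x(s)$, and it is nonpositive at $\lambda=h$ because $\varphi(\cdot,h)=G(h)$. Thus it has a unique root $\nu(s)$, which lies in $[\bar x(s),h]$.

By (2) and the definition of $z=z(s,\lambda)$, we have $Q(\lambda)=\rho z+G(\max\{\lambda,z\})$. The right side is strictly increasing in $z$ and equals $H(\lambda)$ at $z=\lambda$. Hence $z-\lambda$ has the same sign as (6). For $\lambda\le\nu(s)$ we obtain
$$H(z(s,\lambda))=Q(\lambda)\le Q(\nu(s))=H(\nu(s)),$$
which gives the remaining claims. ■

**Proof of Theorem 3:** The statement about the bids follows from Lemma 2, since $\max\{\lambda,r_j\}\le\nu_j$ for $j<N(\lambda)$. We prove the rest in three steps.

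*Step 1: a single ad.* Let $s_i^{(0)}=s_i,s_i^{(1)},\dots$ be the successive states of ad $i$. Let $N_i(\lambda)$ be the first $l$ with $\nu_i(s_i^{(l)})\le\lambda$, and define
$$a_i(s_i,\lambda)=E\prod_{l<N_i(\lambda)}\beta\big(z_i(s_i^{(l)},\lambda)\big).$$
Raising $\lambda$ removes factors and, by Lemma 2, weakly increases those that remain. So $a_i$ is nondecreasing in $\lambda$, and it equals one for $\lambda\ge h$.

When the only alternative is a known ad worth $\lambda$, it is optimal to bid $z_i(\cdot,\lambda)$ for ad $i$ until its index is at most $\lambda$, and then to bid $\lambda$ for the known ad forever. Given the states of ad $i$, the waiting times between its impressions are independent and geometric. The expected discount factor at the switch is thus $a_i(s_i,\lambda)$.

If we keep this strategy and all its bids, but change the known ad's value to $\lambda'$, the payoff changes by $(\lambda'-\lambda)F(\lambda)a_i(s_i,\lambda)$. Hence
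$$\varphi_i(s_i,\lambda')\ge\varphi_i(s_i,\lambda)+(\lambda'-\lambda)F(\lambda)a_i(s_i,\lambda)$$
for all $\lambda,\lambda'\ge0$. So $\varphi_i(s_i,\cdot)$ is convex with subgradient $Fa_i$. For $\lambda\ge h$ it equals $G(\lambda)=\lambda+\int_\lambda^\infty(1-F)$, and integrating the subgradient gives
$$\varphi_i(s_i,\lambda)=\lambda+\int_\lambda^\infty\big(1-F(\mu)a_i(s_i,\mu)\big)\,d\mu\qquad\text{for all }\lambda\ge0.\tag{7}$$

*Step 2: the upper bound.* This step follows the approach of Whittle (1980) and Brown and Smith (2013). Define the bounded function
$$U(s)=\int_0^\infty\Big(1-F(\lambda)\prod_{l=1}^na_l(s_l,\lambda)\Big)\,d\lambda.$$
Fix $i$. Let $\Lambda\in[0,h]$ be a random variable whose distribution function equals $\prod_{l\ne i}a_l(s_l,\cdot)$ almost everywhere on $[0,\infty)$. By (7),
$$E\varphi_i(s_i,\Lambda)=\int_0^\infty\Big(\Pr(\Lambda>\mu)+\Pr(\Lambda\le\mu)\big(1-F(\mu)a_i(s_i,\mu)\big)\Big)d\mu=U(s).$$
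The law of $\Lambda$ does not depend on $s_i$, so $D_iU=Ez_i(s_i,\Lambda)$. Jensen's inequality and (2) now give
$$G(D_iU)\le EG(z_i(s_i,\Lambda))\le E\varphi_i(s_i,\Lambda)=U.$$
This holds for every $i$, so $V\le U$ by Lemma 1.

To identify $U$ with the right side of (5), draw each ad's sequence of states in advance. Before step $N(\lambda)$, only ads with indices above $\lambda$ receive impressions, and at step $N(\lambda)$ no such ad remains. So if $N(\lambda)$ is finite, the first $N(\lambda)$ impressions consist of exactly the first $N_i(\lambda)$ impressions of each ad $i$. Also, $N(\lambda)$ is infinite exactly when some $N_i(\lambda)$ is. By independence,
$$E\prod_{j<N(\lambda)}\beta(z_j(\lambda))=\prod_ia_i(s_i,\lambda).$$

*Step 3: the index strategy.* Let $A(s,\lambda)$ be the expected product in (4), and let $L(s)$ be the right side of (4). Fix $s$, with leader $i$, and put $r=r(s)$ and $z=z_i(s_i,r)$.

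Suppose $s'$ agrees with $s$ outside coordinate $i$, and let $\lambda\ge r$. All the other ads have indices of at most $\lambda$. Starting from $s'$, ad $i$ therefore leads at every step before $N(\lambda)$, and $A(s',\lambda)=a_i(s_i',\lambda)$. By (7),
$$L(s')=\varphi_i(s_i',r)-J(s'),\qquad\text{where }J(s')=\int_0^rF(\lambda)A(s',\lambda)\,d\lambda.$$
It follows that $D_iL=z-(P_iJ-J)/\rho$ at $s$.

For $\lambda<r$ we have $N(\lambda)\ge1$, and the first factor in (4) is $\beta(z)$. Hence $A(s,\lambda)=\beta(z)P_iA(s,\lambda)$, and so $J=\beta(z)P_iJ$ at $s$. Equivalently, $J=F(z)(P_iJ-J)/\rho$. Since $z\ge r$, we also have $\varphi_i(s_i,r)=G(z)=E[y;\,y>z]+F(z)z$. Combining these facts,
$$L(s)=E[y;\,y>z]+F(z)\Big(z-\frac{P_iJ-J}{\rho}\Big)=E[y;\,y>z]+F(z)D_iL(s).$$
Thus $L$ is a bounded solution of (1) for the index strategy, and $L=W$. ■

**Proof of Theorem 4:** Suppose $F$ takes at most one nonzero value on $[0,\bar h)$. All the bids in (4) and (5) lie in $[\lambda,h]$. So whenever $F(\lambda)>0$, every factor in either product equals $\beta(\lambda)$. The two integrals coincide, and $W=V$ in every state. This holds for any numbering of the ads, so $\nu$ is an optimal ranking rule.

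Now suppose $0<F(\lambda_0)<F(\lambda_1)$ for some $\lambda_0<\lambda_1<\bar h$. Choose $y_0\in(\lambda_0,\lambda_1]$ in the support of $F$. Choose $0<\pi_2<\pi_1<1$ with $y_0/\pi_2<\bar h$, and put $\alpha_i=1-\pi_i$, so that $\alpha_1<\alpha_2$. Finally, choose $\nu>y_0$ so close to $y_0$ that
$$\nu/\pi_2<\bar h,\qquad \nu-y_0<\delta\alpha_2F(\lambda_0)(y_0-\lambda_0).\tag{8}$$
Let ads 1 and 2 be all-or-nothing ads with success probabilities $\pi_1,\pi_2$ and common index $\nu$. Their bids per click satisfy $\nu<b_i<\bar h$.

First add a known ad worth $\lambda_0$, and let $x_0=G(\nu)-G(\lambda_0)>0$. For $x\in[0,x_0]$ define
$$\zeta(x)=H^{-1}(H(\nu)-x),\qquad \gamma(x)=G(\nu)-G(\zeta(x)).$$
Then $\gamma(0)=0$, and $\gamma$ is Lipschitz with $\gamma'(x)=\beta(\zeta(x))$ almost everywhere. This derivative is nonincreasing.

If ad 1 is tested first and succeeds, the continuation payoff is $G(b_1)$, because $b_1$ exceeds ad 2's index. If it fails, the continuation payoff is $G(\zeta(\alpha_2x_0))$ by (2) and (3). So in the initial state,
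$$\rho D_1V+V=H(\nu)-\alpha_1\gamma(\alpha_2x_0),$$
and the symmetric formula holds for ad 2. Subtracting gives
$$\rho(D_1V-D_2V)=\alpha_1\alpha_2x_0\left(\frac{\gamma(\alpha_1x_0)}{\alpha_1x_0}-\frac{\gamma(\alpha_2x_0)}{\alpha_2x_0}\right).$$
By concavity, this is strictly positive unless $\gamma$ is linear on $[0,\alpha_2x_0]$, that is, unless $F$ is constant on $(\zeta(\alpha_2x_0),\nu)$. The slope of $H$ is at most $1/\delta$, so
$$\nu-\zeta(\alpha_2x_0)\ge\delta\alpha_2x_0\ge\delta\alpha_2F(\lambda_0)(y_0-\lambda_0).$$
By (8), the interval contains the support point $y_0$. Hence $D_1V>D_2V$.

We also have $V\ge\varphi_2(s_2,\lambda_0)>G(\lambda_0)$, so $D_1V>\lambda_0$. Since $G$ is strictly increasing on $[\lambda_0,\infty)$, ad 1 is the only optimal ad to enter.

Now raise $b_2$ slightly, keeping it below $\bar h$, so that ad 2's index becomes some $\nu'\in(\nu,b_1)$. By continuity, ad 1 remains the only optimal choice. An optimal ranking rule must therefore score ad 1 strictly above the modified ad 2.

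Next replace the known ad with one worth $\lambda\in(\nu,\nu')$. Then $V\ge\varphi_2(s_2,\lambda)>G(\lambda)$, so $z^*>\lambda$. A success of ad 1 leaves the payoff $G(b_1)$, and a failure leaves $\varphi_2(s_2,\lambda)\le V$. Using (3),
$$\rho D_1V\le\pi_1H(b_1)-\pi_1V=\rho\nu+\pi_1(G(\nu)-V)\le\rho\nu.$$
So ad 2 is now the only optimal choice, and an optimal rule must score it strictly above ad 1. This is a contradiction. ■

**Proof of Theorem 5:** We reduce from the #P-complete problem of counting the subsets of given positive integers $d_1,\dots,d_m$ whose sum is $T$, where $1\le T\le\sum_id_i$. Let $K=2+\sum_id_i$. We build one instance for each $\theta\in\{T-1,T,T+1\}$.

Put $C=mK+\theta$ and $h=\rho^{-2}$, where $\rho$ is small and will be chosen at the end. In this proof, the constants in $O(\cdot)$ are bounded by fixed polynomials in $m$ and $K$.

There is a known ad worth $\lambda=1-2\rho C$, and there are $m$ ads whose eCPMs are either $0$ or $h$. Each unresolved state of such an ad has a weight $w$, and an impression in this state reveals an eCPM of $h$ with probability $\rho(1+w)/h$. When this does not happen, ad $i$ moves as follows. From its initial state, of weight $2K$, it moves to a state of weight $K+d_i\xi_i$, where $\xi_i\in\{0,1\}$ is a fair coin. From that state, it moves to one in which its eCPM is known to be $0$.

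Call a joint state *ordinary* if no ad has been found to be worth $h$. In every other state, $V=h$. Let $E_i$ denote the expectation over ad $i$'s next state, conditional on remaining ordinary. Under these conditional transitions, let $R(s)$ be the expected total weight of all remaining impressions in unresolved states, and let $e_i(s_i)$ be the expected total of $1+w$ over those of ad $i$. For each unresolved ad $i$,
$$R=w_i+E_iR,\qquad \bar x_i=\rho e_i+O(\rho^2).$$

Here $G(z)=\max\{z,(1+z)/2\}$ for $z\ge0$, so $z^*=\min\{V,2V-1\}$. In particular, $V$ and $z^*$ determine each other. In the ordinary state where every ad is resolved, $V=G(\lambda)=1-\rho C$. In any other ordinary state, an unresolved ad attains $z^*$. For otherwise $z^*=\lambda$ and $V=G(\lambda)$, and since $V\ge G(\lambda)$ everywhere, an unresolved ad would have $D_iV\ge(1+w_i)(h-1)/h>\lambda$.

In these states we therefore have $V+\rho z^*=\max_i(\rho\bar x_i+P_iV)$, where the maximum is over unresolved ads. Writing $V=1+\rho u$ and $\psi(u)=\min\{u,2u\}$, this becomes
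$$u+\rho\psi(u)=\max_i\big\{w_i+\bar x_i+E_iu-\rho^2(1+w_i)(1+\rho E_iu)\big\}.$$
The recursion has depth $2m$, so backward induction gives $u=O(1)$. Now write $u=R-C+\rho v$. Then $v=0$ when every ad is resolved, and otherwise
$$v=-\psi(u)+\max_i\{e_i+E_iv\}+O(\rho).$$
A second backward induction gives $v=O(1)$, so $\psi(u)=\psi(R-C)+O(\rho)$. The expected sum of the terms $e_i$ over all $2m$ impressions depends neither on their order nor on $\theta$. Hence in the initial state,
$$v=\text{constant}-\min E\sum_{j=0}^{2m-1}\psi(R_j-C)+O(\rho),\tag{9}$$
where $R_j$ is the value of $R$ after $j$ impressions and the minimum is over adaptive orders of the impressions.

Draw the coins in advance. Let $S_j$ be the realized total weight remaining after $j$ impressions, and let $S_j^*\le S_j$ be the sum of the $2m-j$ smallest of the $2m$ weights. The function $\psi$ is concave and increasing, and $R_j$ is the conditional expectation of $S_j$ given the history. Therefore
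$$E\psi(R_j-C)\ge E\psi(S_j-C)\ge E\psi(S_j^*-C).$$

Consider showing every ad once, and then showing the ads again in decreasing order of weight. This gives $S_j=S_j^*$. It also makes the first inequality an equality, because $S_j^*-C$ is always positive for $j<m$, and $S_j$ is known for $j\ge m$. So this order attains the minimum in (9).

For $j>m$, the quantity $S_j^*-C$ is always negative. Thus every term with $j\ne m$ is affine in $\theta$. For $j=m$ we have $S_m^*-C=\sum_id_i\xi_i-\theta$, and $\psi(x)=x-(-x)^+$. Consequently, the optimal payoff in the instance with parameter $\theta$ is
$$V_\theta=(\text{an affine function of }\theta)+\rho^2E\Big(\theta-\sum_id_i\xi_i\Big)^++O(\rho^3).$$
Taking a second difference,
$$\frac{V_{T+1}-2V_T+V_{T-1}}{\rho^2}=\Pr\Big(\sum_id_i\xi_i=T\Big)+O(\rho).$$
Choose $\rho=2^{-m}(mK)^{-p}$ for a sufficiently large absolute integer $p$. The three instances then have polynomial size. Multiplying the left side by $2^m$ and rounding gives the required count. ■

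Before proving Theorem 6, we record the inequality that determines $\kappa$.

**Lemma 9** *For $q\in(0,1]$ and $\tau\in[0,1]$, we have $1-q\tau\ge\kappa(1-q\tau^{1/q})$. Equality holds at $q=q^*$ and $\tau=e^{q^*-1}$.*

**Proof** The left side of the equation defining $q^*$ is above one at $0.47$ and below one at $0.48$, so $q^*$ exists, and $q^*<\kappa<1$.

The function $1-\kappa-q\tau+\kappa q\tau^{1/q}$ is convex in $\tau$, with derivative $-q+\kappa\tau^{(1-q)/q}$. If $q\ge\kappa$, its minimum is at $\tau=1$ and equals $(1-\kappa)(1-q)\ge0$. If $q<\kappa$, its minimum is at $\tau=(q/\kappa)^{q/(1-q)}$ and equals $1-\kappa-M(q)$, where
$$M(q)=q(1-q)(q/\kappa)^{q/(1-q)}.$$
Differentiation gives
$$(1-q)^2\,\frac{M'(q)}{M(q)}=\frac{(1-q)^2}{q}+\log\frac q\kappa.$$
The right side vanishes at $q^*$ and has derivative $(q^2+q-1)/q^2$. It thus decreases up to $(\sqrt5-1)/2>q^*$ and increases afterwards. So the maximum of $M$ on $(0,\kappa]$ is attained at $q^*$ or at $\kappa$. We have $M(\kappa)=\kappa(1-\kappa)<1-\kappa$, while $M(q^*)=q^*(1-q^*)e^{q^*-1}=1-\kappa$. At $q^*$, the minimizing $\tau$ is $e^{q^*-1}$. ■

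**Proof of Theorem 6:** Fix $\lambda$ and a realization of the states $s^j$. Put $q=F(\lambda)$ and $\tau=\delta^{N(\lambda)}$. If $q=0$, both integrands in Theorem 3 equal one, so suppose $q>0$.

The product in (4) is at most $\tau$. Each factor in (5) is at least $\beta(\lambda)$, and Bernoulli's inequality gives
$$\frac1{\beta(\lambda)}=1+\frac\rho q\le(1+\rho)^{1/q}=\delta^{-1/q}.$$
So the product in (5) is at least $\tau^{1/q}$. Applying Lemma 9, taking expectations, and integrating over $\lambda$ proves $W\ge\kappa V$.

To show that the constant is exact, fix $q,\tau\in(0,1)$ and a small $\epsilon>0$. Let $F$ have a smooth density, with mass $q$ on $[0,\epsilon]$ and mass $1-q$ on $[1-\epsilon,1]$. Put $\delta=\tau^{1/n}$, and take $n$ all-or-nothing ads with $\pi=1/n^2$ and index $1$. By (3), $\pi b(1+\rho)=\rho+\pi$.

For $\lambda\ge1$, the integrand in (4) is zero. For $\lambda\in[\epsilon,1)$, consider the event that all $n$ ads fail, which has probability $(1-\pi)^n$. On this event $N(\lambda)=n$. The first $n-1$ factors have $r_j=1$ and so equal $\beta(1)=\delta$, and the last factor is at least $\delta^{1/q}$. Therefore
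$$W\le1-(1-\epsilon)\,q\,(1-\pi)^n\delta^{\,n-1+1/q}\longrightarrow1-(1-\epsilon)q\tau\qquad\text{as }n\to\infty.$$

Now consider bidding only $\epsilon$ for untested ads, showing the first successful ad forever, and always showing the outside ad if all $n$ fail. Let $u_l$ be the payoff when $l$ untested ads remain and none has succeeded. By (1) and the equation for $b$,
$$u_l=E[y;\,y>\epsilon]+q\left(1+\frac{(1-u_l)-(1-\pi)(1-u_{l-1})}{\rho}\right).$$
Since $E[y;\,y>\epsilon]\ge1-q-\epsilon$, this implies
$$1-u_l\le(1-\beta(\epsilon))\,\epsilon+\beta(\epsilon)(1-\pi)(1-u_{l-1}).$$
Also $1-u_0\le\epsilon+q$, so induction gives $1-u_l\le\epsilon+q\beta(\epsilon)^l$. As $n\rho\to-\log\tau$, we have $\beta(\epsilon)^n\to\tau^{1/q}$. Hence
$$\limsup_{n\to\infty}\frac WV\le\frac{1-(1-\epsilon)q\tau}{1-\epsilon-q\tau^{1/q}}.$$
Taking $(q,\tau)$ at the equality point of Lemma 9 and letting $\epsilon\to0$ completes the proof. ■

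**Proof of Theorem 7:** We first show that $\bar x\le\nu\le\bar x+\Delta/\rho$ for every ad. Fix an ad, and let $g=\sup_s(\nu(s)-\bar x(s))$, which is finite. By (2) and Lemma 2,
$$\varphi(s',\lambda)-G(\lambda)\le(\nu(s')-\lambda)^+.$$
Every successor $s'$ of $s$ has $\nu(s')\le\bar x(s)+\Delta+g$. Evaluating (6) at $\lambda=\nu(s)$ thus gives
$$\rho(\nu(s)-\bar x(s))\le\Delta+g-(\nu(s)-\bar x(s)).$$
Rearranging and taking the supremum over $s$ yields $\rho g\le\Delta$.

The largest expected eCPM among the ads changes by at most $\Delta$ with each impression. So the leaders' indices satisfy
$$\nu_j-\nu_{j+l}\le\Delta(l+1/\rho).\tag{10}$$

Next fix $\lambda$ and $j<N(\lambda)$. The $j$th factors in (4) and (5) both lie between $\beta(\lambda)$ and $\beta(\nu_j)$, and
$$F(\lambda)\big(\beta(\nu_j)-\beta(\lambda)\big)\le\frac{\rho F(\lambda)}{(\rho+F(\lambda))^2}\big(F(\nu_j)-F(\lambda)\big)\le\frac{\bar f}4(\nu_j-\lambda).$$
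The two products agree when $N(\lambda)$ is zero or infinite. Otherwise, we replace the factors one at a time and bound the remaining ones by $\delta$. This gives
$$V-W\le\frac{\bar f}4\,E\sum_{N\ge1}\delta^{N-1}\sum_{j<N}\int_{\{\lambda:N(\lambda)=N\}}(\nu_j-\lambda)\,d\lambda.$$
On the domain of integration, $\nu_N\le\lambda<\nu_j$. Putting $l=N-j$ and using (10),
$$V-W\le\frac{\bar f\Delta^2}8\sum_{j\ge0}\sum_{l\ge1}\delta^{j+l-1}\Big(l+\frac1\rho\Big)^2=\frac{\bar f\Delta^2}8\cdot\frac{(1+\delta)^2+\delta}{(1-\delta)^4}\le\frac{\bar f\Delta^2}{(1-\delta)^4}.\quad■$$

**Proof of Observation 8:** Let $p=F(1/2)$, $\eta=1/(2(k+1))$, and $c=p/(4\rho+2p)$. Give the known ad the eCPM $\lambda=1/2+c\eta$. For large $k$, a bonus of size $o(1/k)$ leaves the uncertain ad ranked below the known ad. It is then never shown, and the payoff is at most $G(\lambda)$.

One impression would raise the uncertain ad's estimate to $1/2+\eta$ with probability $1/2$. Since the estimate is a martingale, bidding $1/2+\eta$ for this ad from then on would earn $G(1/2+\eta)$. By (6),
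$$Q(\lambda)-H(\lambda)\ge-\rho c\eta+\frac p2(1-c)\eta=\frac{p\eta}4.$$
Hence $H(z(s,\lambda))=Q(\lambda)$. The slope of $H$ is at most $1/\delta$, so $z(s,\lambda)-\lambda\ge\delta p\eta/4$. By (2), $V-G(\lambda)\ge\delta p^2\eta/4$, as claimed. ■
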